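# The golden ratio sequence along the planar Hilbert curve beats the Monte Carlo rate, by a margin governed by digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how evenly the points $\Phi(\{i\theta\})$ fill $[0,1]^d$, $d\ge2$, when $\Phi$ is a self-similar Hilbert or Peano curve and $\theta$ is badly approximable. The known bound for their discrepancy is $O(n^{-1/d})$, which in the plane is the rate of random points. We prove the bound $o(n^{-1/d})$ for every quadratic irrational $\theta$, uniformly over all blocks of $n$ consecutive points. Outside a set of $n$ of logarithmic density zero, the gain is a factor of at least $\exp((\log n)^{1/2-\epsilon})$ for quadratic $\theta$, and at least $\exp(c(\log n)^{1/30})$ for every badly approximable $\theta$.

For the planar Hilbert curve we also prove a converse. For the worst block of at most $n$ points, it determines the logarithm of the gain, up to constants, in terms of the digits of the denominators of good approximations to $\theta$.

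**Keywords:** discrepancy, Weyl sequences, space-filling curves, digit expansions, sensor networks

## 1 Introduction

Skubalska-Rafajłowicz and Rafajłowicz [12], [13] proposed to place sensors at the points $x_i=\Phi(\{i\theta\})$, where $\Phi$ is a space-filling curve and $\theta$ is hard to approximate by rationals. Their main example is the Hilbert curve with $\theta=(\sqrt5-1)/2$. They proved that such sequences are well distributed, and they fitted the rate $\log^d(n)/n$ to computed discrepancies.

The proved bounds are much weaker. He and Owen [5] obtained $O(n^{-1/d})$ for equally spaced and van der Corput inputs. Their argument also applies to badly approximable $\theta$; see [9] for further work on the golden ratio. We know of no smaller bound for the golden ratio sequence on the Hilbert curve. Thus, even in the plane, it had not been shown to be more uniform than a grid or a random sample.

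Our results concern curves of finite type (Section 3) and badly approximable $\theta$.

- The discrepancy of every block of $n$ points is $O(n^{-1/d}e^{-cK(n)})$, where $K(n)$ counts digits of approximate denominators of $\theta$. For the planar Hilbert curve and blocks of at most $n$ points, there is a lower bound of the same form (Theorem 1).
- For quadratic $\theta$, we have $K(n)\to\infty$, and $K(n)\ge(\log n)^{1/2-\epsilon}$ for almost all $n$. For every badly approximable $\theta$, we have $K(n)\ge c(\log n)^{1/30}$ for almost all $n$ (Theorem 2). Theorem 3 states the resulting discrepancy bounds.
- Bad approximability alone does not give a gain for all $n$ (Corollary 1).

Here and below, *almost all* means outside a set of logarithmic density zero.

We do not obtain a gain of a power of $n$, and we do not decide the rate fitted in [13]. By Corollary 2, any power gain for the planar golden ratio sequence would imply that the $m$-th Fibonacci number has at least $cm$ binary ones. The best bound we know that holds for all $m$ is Stewart's, of order $\log m/\log\log m$ [14].

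Several ideas come from earlier work. Fourier coefficients of Cantor measures were related to digits by Cassels [3] and by Senge and Straus [10]. Section 5.1 adapts Stewart's method. For almost all $n$, we turn runs of zero digits into a packing of the plane by homothetic triangles; the sets left uncovered by such packings were studied by Eggleston [4]. For the use of the Subspace Theorem in digit problems, see [1].

## 2 Discrepancy of blocks and digits of denominators

### 2.1 Definitions

Let $I_d=[0,1]^d$ with $d\ge2$. A box $\Pi\subset I_d$ is a product of intervals, and $|\Pi|$ is its volume. For a sequence $(x_i)$ in $I_d$, put

$$E(p,m,\Pi)=\sum_{p<i\le p+m}\big(1_\Pi(x_i)-|\Pi|\big),$$

$$D_n=\frac1n\sup_\Pi|E(0,n,\Pi)|,\qquad \Delta_n=\frac1n\,\sup_{p\ge0}\,\max_{m\le n}\,\sup_\Pi|E(p,m,\Pi)|.$$

Thus $D_n$ is the usual discrepancy, and $\Delta_n$ bounds the discrepancy of every block of $n$ consecutive points.

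We write $\mathrm e(t)=e^{2\pi it}$, and $\|t\|$ for the distance from $t$ to $\mathbb Z$. An integer $B\ge2$ is fixed, and $\lg=\log_B$. The positive constants $c,C$ may change from line to line, and may depend on $\Phi$, $B$ and $\theta$.

Throughout, $\theta$ is *badly approximable*, that is, $h\|h\theta\|\ge c$ for all integers $h\ge1$. Every quadratic irrational has this property. Define

$$\Lambda=\{(h,h\theta-p):h,p\in\mathbb Z\},\qquad |z|_u=\max(B^{-u}|z_1|,\,B^u|z_2|).$$

Bad approximability gives $c_0>0$ such that

$$|z|_u\ge c_0\qquad\text{for all }0\ne z\in\Lambda,\ u\ge0.\tag{1}$$

### 2.2 Digits as an indicator of discrepancy

Let $w(h)$ be the least number of terms $\pm B^j$, $j\ge0$, with sum $h$. Repeated terms are allowed.

Let $n_j$ be an integer nearest to $h/B^j$, and put $a_j=n_j-Bn_{j+1}$. Then $h=\sum a_jB^j$, and

$$\sum_{j\ge1}\|h/B^j\|^2\le w(h)\le\sum_{j\ge0}a_j^2\le(B+1)^2\sum_{j\ge1}\|h/B^j\|^2.\tag{2}$$

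The first inequality holds because $\sum_j\|h/B^j\|$ is subadditive in $h$ and is at most 1 on powers of $B$. The last follows from $|a_j|\le\|h/B^j\|+B\|h/B^{j+1}\|$.

For real $n\ge1$, define

$$K(n)=\min_{h\ge1}\Big\{w(h)+\lg\max\big(1,\ h/n,\ n\|h\theta\|\big)\Big\}.\tag{3}$$

So $K(n)$ is small when $\theta$ has a good approximation whose denominator is of size about $n$ and has few signed digits. Clearly $1\le K(n)\le1+\lg n$, and $K(B^u)$ is 1-Lipschitz in $u$.

## 3 Fourier properties of space-filling curves

Let $B=b^d$, where $b\ge2$ is an integer. A continuous map $\Phi:[0,1]\to I_d$ is *of finite type* if the following conditions hold.

**FT 1)** For each $k\ge0$, the $B^k$ intervals $[i/B^k,(i+1)/B^k]$ are mapped onto the $B^k$ grid cubes of side $b^{-k}$, one interval to each cube.

**FT 2)** When these intervals and cubes are translated and dilated to $[0,1]$ and $I_d$, the restrictions of $\Phi$ give only finitely many different curves. We call them *types*.

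The Hilbert and Peano curves [8] and their self-similar versions in higher dimensions are of finite type. The Sierpiński curve, which is built from triangles, is not covered. By FT 1), every type preserves Lebesgue measure and is Hölder continuous with exponent $1/d$. Put

$$\mu^\Phi_\xi(\Pi)=\int_0^1\mathrm e(\xi t)\,1_\Pi(\Phi(t))\,dt.$$

**Lemma 1.** If $\Phi$ is of finite type, there is an integer $R\ge1$ such that, for all boxes $\Pi$ and integers $h\ge1$,

$$|\mu^\Phi_h(\Pi)|\le Ch^{-1/d}e^{-c\,w(Rh)}.$$

*Proof.* Choose $\ell$ such that $b^\ell\ge2d^2$ and $b^{\ell(d-1)}$ exceeds the number of types. Put $Q=B^\ell$, $R=Q!$ and $\xi_j=h/Q^j$.

Let $s_j$ be the supremum of $\xi_j^{1/d}|\mu^\Psi_{\xi_j}(\Pi)|$ over all types $\Psi$ and all half-spaces $\Pi=\{x^{(r)}\le a\}$. Let $s_j^*$ be the same supremum over orthants $\{x\le a\}$. Subdivision into $Q$ cubes gives

$$\mu^\Psi_{\xi_j}(\Pi)=\frac1Q\sum_{i=0}^{Q-1}\mathrm e(i\xi_{j+1})\,\mu^{\Psi_i}_{\xi_{j+1}}(\Pi_i),$$

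where $\Psi_i$ is a type and $\Pi_i$ is the rescaled part of $\Pi$ in the $i$-th cube. A cube contained in $\Pi$ contributes at most $1/\xi_j$.

The boundary of a half-space cuts either no cube or one layer of $Q/b^\ell$ cubes, all with the same $\Pi_i$. Two cubes of the layer have the same type. If their indices differ by $r$, then $r$ divides $R$, and

$$|1+\mathrm e(r\xi_{j+1})|\le2-8\|r\xi_{j+1}\|^2\le2-8R^{-2}\|R\xi_{j+1}\|^2.$$

For an orthant, at most $dQ/b^\ell$ cubes are cut by exactly one bounding hyperplane, and at most $d^2Q/b^{2\ell}$ by more than one.

Let $k$ be the least index with $\xi_k\le1$. Then $s_k,s_k^*\le1$, and $\xi_j^{1/d-1}\le2^{j+1-k}$ for $j<k$. Hence, with some $c\le1$,

$$s_j\le(1-c\|R\xi_{j+1}\|^2)s_{j+1}+C2^{j-k},\qquad s_j^*\le\tfrac12s_{j+1}^*+ds_{j+1}+C2^{j-k}.$$

Put $P_j=\exp(-c\sum_{j<i\le k}\|R\xi_i\|^2)$. We have $P_{j+1}\le e^{1/4}P_j$ and $e^{1/4}<2$. Divide both recurrences by $P_j$ and iterate. The first gives $s_j\le CP_j$, and then the second gives $s_j^*\le CP_j$.

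Since $\sum_{i>k}\|R\xi_i\|^2\le C$, inequality (2) in base $Q$ gives $P_0\le Ce^{-cw(Rh)}$. Finally, up to null sets, a box is a signed sum of $2^d$ orthants. ∎

For the planar Hilbert curve there is no further cancellation.

**Lemma 2.** Let $\Phi$ be the planar Hilbert curve, so that $B=4$. For $h\ge1$, let $k$ be least with $4^k\ge16h$. There is a strip $\Pi=[0,1]\times I$, with $I$ dyadic of length $2^{-k}$, such that

$$|\mu^\Phi_h(\Pi)|\ge c\,h^{-1/2}e^{-Cw(h)}.$$

*Proof.* Write $\Phi=(x,y)$. The four quarters of the curve are its images under the maps sending $(x,y)$ to

$$\tfrac12(y,x),\quad\tfrac12(x,1+y),\quad\tfrac12(1+x,1+y),\quad\tfrac12(2-y,1-x).$$

Also $\Phi(1-t)=(1-x(t),y(t))$. Put $I^*=1-I$ and

$$X_\eta(I)=\int_0^1\mathrm e\big(\eta(t-\tfrac12)\big)1_I(x(t))\,dt,$$

and define $Y_\eta(I)$ in the same way with $y(t)$. By the symmetry, $Y_\eta$ is real and $X_\eta(I^*)=\overline{X_\eta(I)}$. With $\omega=e^{i\pi\eta}$, subdivision gives

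$$\begin{aligned}4X_{4\eta}(I/2)&=\omega^{-1}X_\eta(I)+\omega^{-3}Y_\eta(I),\\4Y_{4\eta}(I/2)&=2\,\mathrm{Re}\big(\omega^{-3}X_\eta(I)\big),\\4Y_{4\eta}((I/2)^*)&=2\cos(\pi\eta)\,Y_\eta(I^*).\end{aligned}\tag{4}$$

Let $\eta_j=h/4^j$. Let $y_j$ be the maximum of $|Y_{\eta_j}(I)|$ over dyadic intervals of length $2^{j-k}$. Then $y_k\ge1/2$, and (4) gives

$$y_{j-1}\ge\tfrac12|\cos\pi\eta_j|\,y_j.\tag{5}$$

We claim that, for some absolute constant $0<\epsilon_0<1/2$,

$$|\cos\pi\eta_j|<\epsilon_0\quad\Longrightarrow\quad y_{j-1}\ge c\,y_{j+2}.\tag{6}$$

The hypothesis forces $j\le k-2$. Put $\zeta=e^{i\pi\eta_{j+2}}$ and $\zeta^l=c_l+is_l$. At frequency $\eta_{j+2}$, write

$$X(I)=P+iQ,\qquad Y(I)=S+T,\qquad Y(I^*)=S-T.$$

Apply (4) twice, passing through $I/2$ or through $(I/2)^*$. This gives two values of $16\,\mathrm{Im}X_{\eta_j}$:

$$\begin{aligned}&-(s_5+2s_{12}c_3)P-s_7S+(c_5-2s_{12}s_3)Q-s_7T,\\&-s_3P-(s_1+2s_{12}c_1)S-c_3Q+(2s_{12}c_1-s_1)T.\end{aligned}$$

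Starting from $I^*$ gives two more, with the signs of $Q$ and $T$ reversed. These four linear forms are independent if both of the numbers

$$\delta_1=(s_5+2s_{12}c_3)(s_1+2s_{12}c_1)-s_3s_7,$$

$$\delta_2=(c_5-2s_{12}s_3)(2s_{12}c_1-s_1)-c_3s_7$$

are nonzero.

Suppose first that $\cos\pi\eta_j=0$. Then $\zeta$ is a primitive 64th root of unity. Both $\delta_1$ and $i\delta_2$ are Laurent polynomials in $\zeta$ over $\mathbb Q$, so by Galois conjugation it suffices to check $\zeta=e^{i\pi/32}$. There $\delta_1>1$ and

$$2\delta_2=-2s_2-s_4+s_6-s_{10}-s_{12}+2s_{14}=-0.0110\ldots\ne0.$$

In this case the second line of (4) reads $4Y_{\eta_{j-1}}(J/2)=\pm2\,\mathrm{Im}X_{\eta_j}(J)$. So four values of $Y_{\eta_{j-1}}$ are independent linear forms in $P,Q,S,T$. Their coefficients depend continuously on $\zeta$, and (6) follows.

Now start from $y_0$. Use (6) when it applies and (5) otherwise. In the first case $\|\eta_j\|\ge1/4$, and in the second $|\cos\pi\eta_j|\ge\exp(-C\|\eta_j\|^2)$. Thus

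$$y_0\ge2^{-k}\exp\Big(-C\sum_j\|\eta_j\|^2\Big)y_k,$$

and (2) completes the proof. ∎

## 4 Discrepancy of the sensors' sites

From now on $x_i=\Phi(\{i\theta\})$. This is Algorithm 1 of [13] without its optional sorting step.

**Theorem 1.** Let $\Phi$ be of finite type and let $\theta$ be badly approximable. Then, for all $n\ge1$,

$$\Delta_n\le Cn^{-1/d}e^{-cK(n)}.\tag{7}$$

If $\Phi$ is the planar Hilbert curve, then also

$$\Delta_n\ge c\,n^{-1/2}e^{-CK(n)}.\tag{8}$$

*Proof of (7).* We allow all indices $i\in\mathbb Z$. We first need the bound of the kind proved in [5]:

$$|E(p,m,\Pi)|\le Cm^{1-1/d}.\tag{9}$$

Let $q$ be the denominator of a convergent of $\theta$. Any $q$ consecutive points $i\theta$ on the circle can be matched with the arcs $[l/q,(l+1)/q]$ so that each is within $2/q$ of every point of its arc. With $O(1)$ exceptions near 0, the point $x_i$ is then within $Cq^{-1/d}$ of every point of the image of its arc. Since $\Phi$ preserves measure, (9) holds for $m=q$. A general $m$ is a sum of such denominators, each used a bounded number of times. They grow geometrically, so (9) follows.

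Now let $m\le n=B^u$ and $0<\delta<1$. Fix a smooth probability density $\phi$ supported on $[-1,1]$, and write $\phi_a=a^{-1}\phi(\cdot/a)$. In $E(p,m,\Pi)$, replace the indicator of $(p,p+m]$ by

$$\chi=1_{(p,p+m]}*\phi_{\delta n}.$$

The difference has variation at most 4 and is supported on two intervals of length $2\delta n$. By (9) and summation by parts, the error is $O(1+(\delta n)^{1-1/d})$.

Let $\Pi^+$ and $\Pi^-$ be the boxes in $I_d$ obtained by moving the faces of $\Pi$ outwards and inwards by $C(\delta/n)^{1/d}$. On the circle, put $g^\pm=(1_{\Pi^\pm}\circ\Phi)*\phi_{\delta/n}$. Hölder continuity gives

$$g^-(i\theta)\le1_\Pi(x_i)\le g^+(i\theta)$$

unless $\|i\theta\|\le\delta/n$. This excludes only $O(1)$ indices in the support of $\chi$. The change of volume costs $O(n^{1-1/d}\delta^{1/d})$.

By Poisson summation,

$$\sum_i\chi(i)\big(g^\pm(i\theta)-|\Pi^\pm|\big)=\sum_{z\in\Lambda,\ z_1\ne0}\widehat{g^\pm}(z_1)\,\widehat\chi(-z_2).$$

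Consider a term with $|z|_u=\rho$. Then

$$|z_1|\ge cn/\rho,\qquad w(R|z_1|)\ge K(n)-\lg\max(1,R\rho).$$

The two factors $\widehat\phi$ together are at most $C(\delta\rho)^{-4}$. By Lemma 1, with $c\le1/2$, the term is at most

$$Cn^{1-1/d}\delta^{-4}e^{-cK(n)}\rho^{-3}.$$

By (1), $\sum_{z\ne0}|z|_u^{-3}\le C$ uniformly in $u$. Hence

$$n\Delta_n\le C+Cn^{1-1/d}\big(\delta^{1/d}+\delta^{-4}e^{-cK(n)}\big).$$

Take $\delta=e^{-cK(n)/5}$. The additive constant is absorbed because $K(n)\le1+\lg n$.

*Proof of (8).* Let $h$ attain the minimum in (3), and put $\rho=\max(1,h/n,n\|h\theta\|)$. Take $\Pi$ from Lemma 2, and let

$$m=\min\big(n,\lfloor1/(2\|h\theta\|)\rfloor\big)\ge n/(4\rho).$$

The function

$$F(t)=\sum_{i=1}^m\big(1_\Pi(\Phi(\{t+i\theta\}))-|\Pi|\big)$$

is locally constant outside a closed null set. It is bounded by $n\Delta_n$ at the points $p\theta$, which are dense, and hence almost everywhere. Therefore

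$$n\Delta_n\ge|\widehat F(-h)|=|\mu_h^\Phi(\Pi)|\,\Big|\sum_{i=1}^m\mathrm e(ih\theta)\Big|\ge c\,n^{1/2}\rho^{-3/2}e^{-Cw(h)}.\qquad∎$$

**Corollary 1.** For the planar Hilbert curve and the badly approximable number $\theta=\sum_{k\ge0}4^{-2^k}$, we have $\Delta_n\ge cn^{-1/2}$ for infinitely many $n$.

*Proof.* This number has bounded partial quotients [11]. For $n=4^{2^k}$, the choice $h=n$ in (3) gives $K(n)\le2$. ∎

**Corollary 2.** For the planar Hilbert curve and badly approximable $\theta$, the following are equivalent:

(i) $D_n=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$;

(ii) $\Delta_n=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$;

(iii) $K(n)\ge c\log n$ for some $c>0$ and all $n$.

For $\theta=(\sqrt5-1)/2$, they imply that the Fibonacci number $F_m$ has at least $cm$ binary ones.

*Proof.* By (7), (iii) implies (ii), which implies (i). Assume (i) with $\epsilon<1/2$, and take $h$ and $\Pi$ as in the proof of (8).

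Let $\Gamma$ be the union of the $2^k$ parameter intervals of the dyadic squares forming $\Pi$. It lies between the preimages of the open and the closed strip. So the partial sums of $1_\Gamma(\{i\theta\})-|\Pi|$ up to index $N$ are $O(N^{1/2-\epsilon})$.

The function $\mathrm e(ht)1_\Gamma(t)$ has variation $O(h^{1/2})$. The first $N$ points $\{i\theta\}$ have discrepancy $O(\log(N)/N)$ [6]. Also $|\Pi|\,|\sum_{i\le N}\mathrm e(ih\theta)|\le Ch^{1/2}$. Koksma's inequality and summation by parts now give

$$ch^{-1/2}e^{-Cw(h)}\le|\mu_h^\Phi(\Pi)|\le Ch^{1/2}\frac{\log N}N+CN^{1/2-\epsilon}\Big(\|h\theta\|+\frac1N\Big).$$

Take $N=\lceil n^{1+\epsilon}\rceil$. Since $h\le4^{K(n)}n$ and $\|h\theta\|\le4^{K(n)}/n$, we obtain $e^{-CK(n)}\le Cn^{-\epsilon/2}$. This proves (iii).

For the golden ratio, $K(F_m)\le w(F_m)$, and $w(F_m)$ is at most twice the number of binary ones of $F_m$. ∎

## 5 Lower bounds for the number of digits

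**Theorem 2.** Let $B\ge2$ be an integer.

(a) If $\theta$ is a quadratic irrational, then $K(n)\ge c\log\log n/\log\log\log n$ for all large $n$.

(b) If $\theta$ is a quadratic irrational and $\epsilon>0$, then $K(n)\ge(\log n)^{1/2-\epsilon}$ for almost all $n$.

(c) If $\theta$ is badly approximable, then $K(n)\ge c(\log n)^{1/30}$ for almost all $n$.

Together with (7), this gives the announced bounds.

**Theorem 3.** Let $\Phi$ be of finite type. If $\theta$ is a quadratic irrational and $\epsilon>0$, then

$$\Delta_n\le n^{-1/d}\exp\Big(-\frac{c\log\log n}{\log\log\log n}\Big)\quad\text{for all large }n,$$

$$\Delta_n\le n^{-1/d}\exp\big(-(\log n)^{1/2-\epsilon}\big)\quad\text{for almost all }n.$$

If $\theta$ is any badly approximable number, then

$$\Delta_n\le n^{-1/d}\exp\big(-c(\log n)^{1/30}\big)\quad\text{for almost all }n.$$

The rest of this section proves Theorem 2. For quadratic $\theta$, we write $\mathbb F=\mathbb Q(\theta)$, and a bar denotes conjugation in $\mathbb F$.

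### 5.1 All sample sizes

Fix a unit $\varepsilon>1$ of $\mathbb F$. We use the following case of Matveev's theorem [7]. Let $\xi\in\mathbb F^\times$ have logarithmic height at most $H$, where $H\ge1$. If $m,l$ are integers and $\xi\varepsilon^mB^l\ne1$, then

$$\log|\xi\varepsilon^mB^l-1|\ge-CH\log(2+|m|+|l|).\tag{10}$$

*Proof of (a).* Let $n=B^u$ be large and put $K=K(n)$. We may assume $K\le u/4$. There is $z=(h,\omega)\in\Lambda$ with $h\ge1$, $w(h)\le K$ and $|z|_u\le B^K$. By bad approximability, $\lg h\asymp u$.

Put $X=\bar\omega/(\bar\theta-\theta)$. Then $h=X+\bar X$ and $0<|\bar X|\le CB^{K-u}<1$, so $X\notin\mathbb Z$. Write $X=\alpha\varepsilon^m$ with $\varepsilon^m\asymp B^u$. The number $\alpha$ has bounded denominator, and $|\alpha|,|\bar\alpha|\le CB^K$. So its logarithmic height is $O(K)$.

Let $e_1>\dots>e_s$ be the indices $j$ with $a_j\ne0$ in the expansion of $h$ from Section 2.2, and put $e_{s+1}=0$. Then $s\le CK$ by (2), and $e_1\asymp u$. Moreover,

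$$1\le n_{e_i}\le CB^{e_1-e_i},\qquad0<|X-n_{e_i}B^{e_i}|\le CB^{e_{i+1}}.$$

Apply (10) with $\xi=\alpha/n_{e_i}$ and $l=-e_i$. It gives

$$e_i-e_{i+1}\le C(K+e_1-e_i)\log u.$$

So $K+e_1-e_i$ grows by a factor of at most $C\log u$ at each step. Hence $cu\le K(C\log u)^{CK}$, which proves (a). ∎

### 5.2 Runs of zeros as a packing

Let $\theta$ be any badly approximable number. Fix $0<\gamma<1/2$, let $U$ be large, and put

$$G=U^\gamma,\qquad M=G\log U,\qquad V=(0,1)\in\Lambda.$$

For $W\in\mathbb Q\Lambda$, let $J(W)$ be the supremum of the integers $J$ such that

$$q(V-W)\in B^J\Lambda\quad\text{for some integer }1\le q\le B^{2M}.$$

The *tent* of $W$ is the open, possibly empty, set

$$T_W=\{(u,j):u>0,\ f_W(u)<j<J(W)\},\qquad f_W(u)=\lg|W|_u+5M.$$

For $W\ne0$, the function $f_W$ is convex, with slopes $\pm1$ and at most one corner. For $W=0$ it equals $-\infty$.

Different tents are disjoint. Indeed, if $(u,j)\in T_W\cap T_{W'}$, then $qq'(W-W')\in B^J\Lambda$ for some $J>j$ and $q,q'\le B^{2M}$. This vector has $|\cdot|_u$-norm at most $2B^{j-M}$, so it vanishes by (1).

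Let $Z(u)$ be the closed set of real $j$ such that $(u,j)$ lies in no tent. It is nonempty, because $T_0$ covers all very negative $j$, $T_V$ covers all very large $j$, and the line is connected. Each component of its complement is a section of one tent.

Call $u\in[U,2U]$ *bad* if $K(B^u)\le G$. Call a bad $u$ *doubly bad* if there is a bad $u'$ with $3G\le|u-u'|\le M$. In any interval of length $M$, the bad points that are not doubly bad lie within $3G$ of each other. So they have total measure $O(U/\log U)$.

**Lemma 3.** If $u$ is doubly bad, then $Z(u)$ is covered by at most $2G$ intervals of length $16M$.

*Proof.* There are $z,z'\in\Lambda$, with positive first coordinates $h,h'$, such that

$$w(h),w(h')\le G,\qquad|z|_u,|z'|_{u'}\le B^G.$$

They are independent. Otherwise both would be integer multiples of one lattice vector. At the midpoint of $u$ and $u'$, that vector would have norm at most $B^{-G/2}$, contrary to (1).

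Thus $q=\det(z,z')$ is a nonzero integer. It satisfies $|q|\le2B^{2G+M}\le B^{2M}$ and $qV=hz'-h'z$.

Shortest representations of $h$ and $h'$ use at most $2G$ exponents. Suppose that $j$ is farther than $8M$ from all of them. Let $g$ and $g'$ be the sums of the terms of $h$ and $h'$ with exponent below $j$, and put $W=(gz'-g'z)/q$. Then

$$q(V-W)\in B^{\lfloor j\rfloor+1}\Lambda,\qquad|W|_u\le2GB^{j-7M+G}<B^{j-5M}.$$

Hence $(u,j)\in T_W$. ∎

### 5.3 Branching of the uncovered set

We now show that $Z(u)$ is large for most $u$. First,

$$j\in Z(u)\quad\Longrightarrow\quad\operatorname{dist}(j,Z(u'))\le|u-u'|.\tag{11}$$

Otherwise the segment $\{u'\}\times[j-t,j+t]$, with $t=|u-u'|$, would lie in one tent. Its lower boundary is 1-Lipschitz, so that tent would contain $(u,j)$.

Let $A\ge21$ and $N\ge1$ be integers, let $0<\eta<1/3$, and let $\lambda\in\{2,3\}$. We say that $Z$ *branches at scale $r$ with parameters* $(A,N,\eta,\lambda)$ if the following holds.

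**BR)** Suppose that $[u_0,u_0+r]\subset[U,2U]$ and $j_0\in Z(u_0)$. Then, for all but at most $\eta A$ of the *rows* $u=u_0+lr/A$, $0\le l<A$, the set $Z(u)$ contains $N$ points within $\lambda r$ of $j_0$ and at mutual distances at least $7r/A$.

The *exponent* of these parameters is

$$\beta=(1-3\eta)\log_A\frac{N+1}2.$$

**Lemma 4.** Suppose that BR) holds at the scales $r,r/A,\dots,r/A^{k-1}$, and take $u_0,j_0$ as in BR). Divide $[u_0,u_0+r)$ into $A^k$ equal intervals. Except on a proportion at most $e^{-2\eta^2k}$ of these intervals, every $Z(u)$ contains at least $A^{\beta k}$ points within $(\lambda+1)r$ of $j_0$ and at mutual distances at least $5rA^{-k}$.

*Proof.* To each interval $I$ of the successive $A$-fold subdivisions we attach a $7|I|$-separated subset $S_I$ of $Z(\min I)$. We begin with $\{j_0\}$.

For a child $I'$ of $I$, replace each point of $S_I$ by the $N$ points given by BR), if they exist. Otherwise replace it by one point given by (11). Descendants of different points are at distance at least $(7-2\lambda)|I|\ge7|I'|$, so separation is preserved.

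We always have $|S_{I'}|\ge|S_I|$. For all but at most $2\eta A$ children, at least half of the points are replaced by $N$ points, and then $|S_{I'}|\ge\frac{N+1}2|S_I|$.

Choose successive children uniformly at random. By the Azuma–Hoeffding inequality, this growth fails more than $3\eta k$ times with probability at most $e^{-2\eta^2k}$. Finally, use (11) to pass from the left end of the last interval to any of its points. The total displacement is at most $\lambda rA/(A-1)+r/A\le(\lambda+1)r$. ∎

**Lemma 5.** The set $Z$ branches at every scale with parameters $(2^{13},2,1/16,2)$. Their exponent exceeds $1/28$.

*Proof.* Put $r'=r/A$. In a row $u$, use (11) to choose $j\in Z(u)$ within $r$ of $j_0$. If the row fails, the segments

$$\{u\}\times[j+7r',j+r]\quad\text{and}\quad\{u\}\times[j-r,j-7r']$$

lie in tents $T^+$ and $T^-$. These are different, because $j\in Z(u)$.

The lower boundary of $T^+$ must have a corner within $14r'$ of $u$. Otherwise it drops by $14r'$ at one of the points $u''=u\pm14r'$, and $(u'',j-7r')$ lies in both tents. So one tent can serve as $T^+$ for at most 29 rows.

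Each $T^+$ contains the rectangle $[u-r/3,u+r/3]\times[j+2r/3,j+r]$, of area $2r^2/9$. All these rectangles lie in a fixed rectangle of area $35r^2/9$. Hence there are at most 17 different tents $T^+$, and at most $17\cdot29<A/16$ rows fail. The exponent is $\frac1{16}\log_2\frac32>\frac1{28}$. ∎

### 5.4 Quadratic irrationals

Let $S$ consist of the two real places of $\mathbb F$ and the places dividing $B$. Normalize the absolute values so that the real ones are the usual ones and the product formula holds.

We use the Subspace Theorem of Schmidt and Schlickewei in the following form [2, Section 7.2]. For each $v\in S$, let $L_{v,1},\dots,L_{v,k}$ be independent linear forms on $\mathbb F^k$. For every $\epsilon>0$, the nonzero vectors $\mathbf y$ of $S$-integers satisfying

$$\prod_{v\in S}\prod_{l=1}^k|L_{v,l}(\mathbf y)|_v<H(\mathbf y)^{-\epsilon}$$

lie in finitely many proper subspaces of $\mathbb F^k$. Here $H$ is the multiplicative projective height.

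**Lemma 6.** Let $\theta$ be quadratic. There is an absolute constant $C_1$, and for every $a\ge2$ a number $L_0=L_0(a,\theta,B)$, with the following property. If $L\ge L_0M$, then at most $C_1a\log a$ tents contain a segment $\{u\}\times[j-L,j]$ with $(u,j)$ in a given axis-parallel square of side $aL$.

*Proof.* Fix $a$ and $s\ge2$. Suppose there is a sequence of configurations of $s$ such tents with $L/M\to\infty$. We show that $s\le C_1a\log a$. All terms $o(L)$ refer to this sequence, and we pass to subsequences to keep finite combinatorial data fixed.

*Step 1: an inequality for bases.* Let $W_i$ and $(u_i,j_i)$, $1\le i\le s$, be the vectors and the marked points of the tents. The second coordinates $\omega_i\in\mathbb F$ of the $W_i$ are distinct.

For each $i$, choose $q_i\le B^{2M}$ and an integer $J_i>j_i$ with $q_i(V-W_i)\in B^{J_i}\Lambda$. Put $q=q_0q_1\cdots q_s$, where $q_0$ is a fixed positive integer making $q_0\theta$ integral. Then $\lg q=o(L)$. Each difference

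$$y_{il}=q(\omega_i-\omega_l)$$

is $B^{\min(J_i,J_l)}$ times an algebraic integer.

Write $|y|_1=|y|$, $|y|_2=|\bar y|$ and $|y|_3=\prod_{v\mid B}|y|_v$, so that $|B|_3=B^{-2}$. Put

$$(c_{1i},c_{2i},c_{3i})=(j_i-u_i-L,\ j_i+u_i-L,\ -2j_i).$$

The difference $\bar\omega_i-\omega_i$ is $\bar\theta-\theta$ times the first coordinate of $W_i$. Since $|W_i|_{u_i}<B^{j_i-L}$, it follows that

$$\lg|y_{il}|_v\le\max(c_{vi},c_{vl})+o(L),\qquad v=1,2,3.\tag{12}$$

Choose a subspace of $\mathbb F^s$ of least dimension that contains $(q\omega_i)_i$ for infinitely many terms of the sequence, and keep only those terms. Regard the differences as linear forms on this subspace. Rank and independence will refer to these forms. A nonzero form vanishes for only finitely many terms.

Let $\mathcal B_1,\mathcal B_2,\mathcal B_3$ be bases of one space of forms, each consisting of differences. Then

$$\sum_{v=1}^3\sum_{y\in\mathcal B_v}\lg|y|_v\ge-o(L).\tag{13}$$

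Indeed, the values of $\mathcal B_1$ form a vector of $S$-integers. By (12) and the divisibility above, its height is at most $B^{7aL}$. Apply the Subspace Theorem with the forms $\mathcal B_1,\mathcal B_2$ at the real places and $\mathcal B_3$ at all places dividing $B$. If (13) failed, infinitely many of these vectors would lie in one proper subspace, which is impossible.

*Step 2: the rank $k$ of all differences is at most $3a$.* Choose a set $I$ of $k+1$ indices whose differences have rank $k$. Let $i(v)\in I$ minimize $c_{vi}$, and take

$$\mathcal B_v=\{y_{i,i(v)}:i\in I,\ i\ne i(v)\}.$$

We have $\sum_vc_{vi}=-2L$ for each $i$, and $\sum_vc_{v,i(v)}\ge-2L-6aL$. So (12) and (13) give $-2kL+6aL\ge-o(L)$.

*Step 3: differences from different cells have large rank.* Divide the square into equal cells of side $\ell$, a fixed multiple of $L$. From each cell containing at least two marked points, choose the difference belonging to two of them. Call this family $\mathcal E$. We show that $|\mathcal E|=O(a)$, with an absolute constant.

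If $y\in\mathcal E$ comes from the cell with lower left corner $(u,j)$, give it the weights

$$(g_1,g_2,g_3)=(j-u,\ j+u,\ -2j).$$

They sum to zero, and $\lg|y|_v\le g_v(y)+2\ell+o(L)$.

Let $\mathcal B,\mathcal B'$ be bases chosen from a subfamily $\mathcal F\subset\mathcal E$. Use $\mathcal B'$ at $v$ and $\mathcal B$ at the other two indices in (13). This gives

$$\sum_{\mathcal B}g_v-\sum_{\mathcal B'}g_v\le6\ell\operatorname{rk}\mathcal F.$$

Select $\mathcal B$ greedily in decreasing order of $g_v$, and $\mathcal B'$ greedily in increasing order. The inequality becomes

$$\int_{\mathbb R}\big(\operatorname{rk}\mathcal F_{g_v\le t}+\operatorname{rk}\mathcal F_{g_v>t}-\operatorname{rk}\mathcal F\big)\,dt\le6\ell\operatorname{rk}\mathcal F.$$

The integrand is nonnegative. Suppose that the values of $g_v$ on $\mathcal F$ lie in an interval of length $\tau\ge\ell$. We can then split $\mathcal F$ at a point of the middle third so that the sum of ranks grows by a factor of at most $1+18\ell/\tau$. The values on each part lie in an interval of length $2\tau/3$.

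Repeat until the lengths are below $\ell$. The successive values of $\ell/\tau$ sum to at most 3, so the total factor is at most $e^{54}$.

Apply this procedure to $\mathcal E$ for $g_1$, and then to each part for $g_2$. These two weights determine the cell, and their values differ by multiples of $\ell$. So the final nonempty parts are single nonzero forms. By Step 2, $|\mathcal E|\le3e^{108}a$.

*Step 4: counting.* A cell of side at most $L/3$ contains at most one marked point. Otherwise the point with the smaller $j$ would lie in the tent of the other.

Subdivide the square dyadically down to this size. There are $O(\log a)$ levels. At each level, $O(a)$ cells contain two or more marked points. Every marked point is alone in one of the four children of such a cell. Hence $s=O(a\log a)$. ∎

**Lemma 7.** Let $\theta$ be quadratic. There are parameters with exponent arbitrarily close to 1 such that $Z$ branches at all scales $r\ge L_1M$. The parameters and $L_1$ do not depend on $U$.

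*Proof.* Fix a small $\eta$ and a large integer $m$. Put $A=2^{13km}$ with $k$ large, and $r'=r/A$. Take $u_0,j_0$ as in BR).

A *long gap* in a row $u$ is a component of $\mathbb R\setminus Z(u)$ that has length greater than $r'$ and lies in $[j_0-3r,j_0+3r]$. Suppose that one tent produces long gaps in $s$ rows. Its lower boundary has constant slope $1$ or $-1$ across at least $s/2$ of them. So one of these gaps is longer than $sr'/2$.

Apply Lemma 6 with $L=2^{i-1}r'$, for $1\le2^i\le A$, to a square of side $6r$. This is allowed if $L_1$ is large in terms of $A$. It shows that $O(2^{-i}A\log A)$ tents have $s\ge2^i$. So the $A$ rows contain $O(A\log^2A)$ long gaps in all. Apart from at most $\eta A/2$ rows, each contains $O(\eta^{-1}\log^2A)$.

Next apply Lemma 4, with $k$ steps and the parameters of Lemma 5. For large $k$, all but at most $\eta A/2$ rows contain at least $A^{1/(28m)}$ points of $Z(u)$ within $3r$ of $j_0$, at mutual distances at least $5rA^{-1/m}$.

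For large $k$, in a row with both properties, some two consecutive points have no long gap between them. Between these two, every closed interval of length $r'$ meets $Z(u)$. This gives $N=A^{1-1/m}/2$ points at mutual distances at least $7r'$.

So BR) holds with parameters $(A,N,\eta,3)$. Their exponent is at least $(1-3\eta)(1-1/m-\log_A4)$. ∎

### 5.5 Almost all sample sizes

*Proof of (b) and (c).* Suppose that $Z$ branches with exponent $\beta$ at all scales $r\ge L_1M$, where $L_1\ge4$, and that

$$\gamma<\beta(1-\gamma).\tag{14}$$

Apply Lemma 4 to $[U,2U]$, with the largest $k$ such that $UA^{-k}\ge L_1M$. Outside a set of measure $o(U)$, the set $Z(u)$ contains at least $c(U/M)^\beta$ points at mutual distances at least $20M$.

By (14), this number exceeds $2G$ for large $U$. By Lemma 3, such $u$ are not doubly bad. So the bad points of $[U,2U]$ have measure $o(U)$.

It follows that the set $\{u:K(B^u)\le(u/2)^\gamma\}$ has density zero. Since $K(B^u)$ is 1-Lipschitz, $K(n)\ge\frac14(\lg n)^\gamma$ for almost all $n$.

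By Lemma 5, (14) holds with $\gamma=1/30$ for every badly approximable $\theta$. By Lemma 7, it can be satisfied for every $\gamma<1/2$ when $\theta$ is quadratic. ∎

## 6 Consequence for the estimation of spatial means

The estimator of [13] uses observations $y_i=f(x_i)+\varepsilon_i$, with centred errors, and continuous orthonormal functions $v_k$. It estimates the coefficient $a_k=\int fv_k$ from a block of sensors by

$$\hat a_{kn}=\frac1n\sum_{p<i\le p+n}y_iv_k(x_i).$$

In the plane, the earlier discrepancy bound allowed a bias of the same order as the statistical error. Theorem 3 excludes this.

**Proposition.** Let $d=2$, let $\Phi$ be of finite type, and let $\theta$ be a quadratic irrational. If $fv_k$ has bounded variation in the sense of Hardy and Krause, then

$$\sup_{p\ge0}|\mathbb E\hat a_{kn}-a_k|=o(n^{-1/2}).$$

If, in addition, the errors are independent and identically distributed with variance $0<\sigma^2<\infty$, then $\sqrt n(\hat a_{kn}-a_k)$ converges in distribution to $N(0,\sigma^2)$ for every deterministic choice $p=p(n)$.

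*Proof.* By the Koksma–Hlawka inequality [6], the bias is at most $\Delta_n$ times the variation of $fv_k$. Theorem 3 gives the first statement. The function $v_k$ is bounded, and well distribution gives $n^{-1}\sum_{p<i\le p+n}v_k(x_i)^2\to1$ uniformly in $p$. The Lindeberg theorem gives the second statement. ∎
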